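# Disagreement-Regularized Imitation with the Fewest RL Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRIL algorithm of Brantley, Sun and Henaff minimizes one fixed disagreement cost by reinforcement learning (RL). Its regret is $O(u\kappa\epsilon T)$, where $T$ is the horizon, $\epsilon$ the supervised error, $u$ the cost of recovering from a mistake, and $\kappa$ a coverage coefficient that can be infinite. We give an algorithm that enlarges its ensemble between $K$ calls to an RL oracle and never queries the expert. In every MDP it replaces $\kappa$ by $1+\tilde O(\min\{T/(uK),\,Td/K^2\})$, where $d$ is the log-size of the policy class at one time step. For deterministic experts we prove a lower bound that matches for every $K$, up to logarithmic factors. With $N$ demonstrations, $\tilde\Theta(\min\{T/u,\sqrt{Td},N\})$ calls are necessary and sufficient for the optimal regret $\tilde O(udT/N)$.

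## 1 Introduction

A policy fitted to demonstrations can make a small error, enter states that the expert never visits, and keep making errors there. Supervised error $\epsilon$ can thus become regret $\epsilon T^2$ (Ross & Bagnell, 2010). If the expert can recover from any mistake at cost $u$, asking it to label the learner's own states gives regret $O(u\epsilon T)$ (Ross et al., 2011). Such labels are often unavailable.

Brantley et al. (2020) replaced these labels with RL. Their algorithm, DRIL, trains an ensemble on the demonstrations and steers the learner away from states where its members disagree. Their main theorem bounds the regret by $3u\kappa\epsilon T$. However, $\kappa$ is infinite as soon as the ensemble agrees at one state that the expert never visits but another policy in the class does.

Adversarial methods revise the cost as training proceeds, at the price of solving many RL problems. We ask how many are needed to remove $\kappa$, and what can be guaranteed with fewer.

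We answer both questions up to logarithmic factors. Take $N$ demonstrations from a deterministic expert, a class with at most $e^d$ decision rules per step, and $\epsilon=d/N$. In the parameter range of Corollary 1, the minimax regret with $K$ calls to an RL oracle is

$$
\tilde\Theta\left(T\min\left\{1,\ u\epsilon+\min\Big\{1,\frac{\epsilon T}{K}\Big\}\min\Big\{1,\frac{ud}{K}\Big\}\right\}\right).\tag{1}
$$

When $\epsilon T\le1$, the compounding term starts at the behavior cloning value $\epsilon T^2$. It falls as $1/K$ until $K=ud$, and as $1/K^2$ afterwards. The upper bound needs no coverage condition, reward class or transition model, and it extends to stochastic experts. The lower bound applies to every algorithm in this oracle model, even one that can also query a simulator at polynomially many states of its choice.

## 2 Preliminaries

The MDP has horizon $T$, a measurable state space $\mathcal S$, and a finite set of $A\ge2$ actions. The time step is part of the state. The task cost $C(s,a)\in[0,1]$ is never observed. Let $J(\pi)=\mathbb E_\pi\sum_{t=1}^TC(s_t,a_t)$. The regret of $\pi$ against the expert $\pi^\star$ is $J(\pi)-J(\pi^\star)$.

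Write $Q^\star$ and $v^\star$ for the expert's action-value and value functions. We assume *$u$-recoverability* with $1\le u\le T$: at every reachable state,

$$Q^\star(s,a)-Q^\star(s,a')\le u\qquad\text{for all $a$ and all $a'$ with }\pi^\star(a'|s)>0 .$$

For deterministic experts this is the condition of Ross et al. (2011) and Brantley et al. (2020).

Let $\mu_\pi$ be the state distribution of $\pi$ averaged over time, and let $\|\cdot\|$ denote total variation. The behavior cloning loss is

$$J_{\rm BC}(\pi)=\mathbb E_{s\sim\mu_{\pi^\star}}\|\pi(\cdot|s)-\pi^\star(\cdot|s)\|.$$

The learner has a policy class $\Pi$. We write $\Pi_t$ for the set of rules its members use at step $t$, and suppose $\log|\Pi_t|\le d$. Two earlier bounds serve as reference points.

**Theorem 1** (Ross & Bagnell, 2010). *If $J_{\rm BC}(\pi)\le\epsilon$, the regret of $\pi$ is at most $\epsilon T^2$.*

For the second, let $C_{\rm U}(s,a)$ be the variance of $\pi(a|s)$ over an ensemble, and let $J_{\rm alg}(\pi)=J_{\rm BC}(\pi)+\mathbb E_{s\sim\mu_\pi,a\sim\pi}C_{\rm U}(s,a)$. Define

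$$\kappa=\min_{\emptyset\ne\mathcal U\subseteq\mathcal S}\ \frac{\max_{\pi\in\Pi}\sup_{s\in\mathcal U}\mu_\pi(s)/\mu_{\pi^\star}(s)}{\min_{s\notin\mathcal U,\,a}C_{\rm U}(s,a)},$$

reading an empty minimum as $1$.

**Theorem 2** (Brantley et al., 2020). *Let $\pi^\star\in\Pi$, and let each ensemble member have $J_{\rm BC}\le\epsilon$. Any $\epsilon$-minimizer of $J_{\rm alg}$ over $\Pi$ has $J_{\rm alg}\le3\epsilon$ and regret at most $3u\kappa\epsilon T$.*

## 3 Algorithm

We describe the algorithm for deterministic rules. Appendix A reduces stochastic rules to this case.

Let $V_t\subseteq\Pi_t$ be the rules that fit the demonstrations, and let $V=V_1\times\dots\times V_T$. For a candidate expert $h\in V$, define two functions of a trajectory:

$$\ell_t(h)=\mathbb 1[a_t\ne h(s_t)],\qquad f(h)=\min\Big\{1,\ \frac uT\sum_{t=1}^T\ell_t(h)\Big\}.$$

We also use $\ell_t(h)$ for a single rule $h\in V_t$.

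Each round produces a policy $\pi_k$ and rolls it out $m$ times. Let $\hat{\mathbb E}_k$ denote the average over these rollouts. Two *critics* $h^{k+1},g^{k+1}\in V$ then join the ensemble. They satisfy

$$\hat{\mathbb E}_k\ell_t(h^{k+1})=\max_{h\in V_t}\hat{\mathbb E}_k\ell_t(h)\ \text{ for all }t,\qquad \hat{\mathbb E}_kf(g^{k+1})\ge\tfrac12\max_{h\in V}\hat{\mathbb E}_kf(h).\tag{2}$$

The second condition is a monotone submodular maximization with one choice per step. Choosing the rules greedily in time order achieves the factor $1/2$ (Fisher et al., 1978), so the product $V$ is never enumerated.

We also keep a distribution $w_t^k$ on each $V_t$. The disagreement cost added in round $k$ is

$$U_k=\sum_{t=1}^T\Big(\ell_t(h^k)+\ell_t(g^k)+\sum_{h\in V_t}w^k_t(h)\,\ell_t(h)\Big).$$

Fix a cloned policy $h^0\in V$, and set

$$\lambda=\log(A/\epsilon),\qquad B=\min\{1,\ 600\lambda\epsilon T/K\}.$$

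Round $k$ minimizes a cloning cost, the accumulated disagreement cost, and an entropy term:

$$F_k(\pi)=\mathbb E_\pi\Big[\sum_t\ell_t(h^0)+\frac1K\sum_{j=1}^kU_j+\frac1\lambda\sum_t\log\pi(a_t|s_t)\Big].$$

**Algorithm 1** Growing-Ensemble DRIL

1. Set $\pi_0(a|s)\propto\exp(-\lambda\mathbb 1[a\ne h^0(s)])$, and let each $w^1_t$ be uniform.
2. Roll out $\pi_0$ and choose $h^1,g^1$ by (2).
3. For $k=1,\dots,K$:
   - Call the RL oracle on $F_k$ to obtain $\pi_k$.
   - Roll out $\pi_k$ and choose $h^{k+1},g^{k+1}$ by (2).
   - Update $w^{k+1}_t(h)\propto w^k_t(h)\big(1+\min\{1,\hat{\mathbb E}_k\ell_t(h)/B\}\big)$.
   - *Keep* round $k$ if
$$\hat{\mathbb E}_kf(g^{k+1})\le4\hat{\mathbb E}_kf(g^k)+B\quad\text{and}\quad\hat{\mathbb E}_k\ell_t(h^{k+1})\le4\hat{\mathbb E}_k\ell_t(h^k)+B\ \text{ for all }t.\tag{3}$$
4. Output the policy $\hat\pi$ that draws a kept round $k$ uniformly at the start of an episode and follows $\pi_k$. If no round is kept, output $\pi_0$.

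The cloning and entropy terms make the trajectory distribution move slowly. As a result, the critics of one policy capture the disagreement of the next, up to a constant factor and an additive $B$. The weights only have to account for the remainder, whose range is $B$ rather than $1$. Both this range and the average regret of the weights decrease as $1/K$, which gives the $1/K^2$ rate.

## 4 Analysis

### 4.1 Assumptions

**Assumption 1** (Realizability). *We have $\pi^\star\in\Pi\cap V$, and $J_{\rm BC}(h)\le\epsilon$ for every $h\in V$.*

**Assumption 2** (Optimization Oracle). *Given a cost $c(s,a)\in[0,1]$ and a temperature $\tau\in[0,1]$, the oracle returns a Markov policy that minimizes $\mathbb E_\pi\sum_t[c(s_t,a_t)+\tau\log\pi(a_t|s_t)]$ to within $\eta$.*

The objective $F_k/4$ has this form. The oracle of Theorem 2 handles arbitrary objectives over $\Pi$, whereas ours handles entropy-regularized RL over all policies. Our upper bound also holds if the oracle searches only over mixtures of policies in $\Pi$ (Remark 1 in Appendix A).

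A standard likelihood argument supplies the sets $V_t$.

**Proposition 1.** *Let $\pi^\star\in\Pi$ and $\iota=d+\log(2T/\delta)$. Given $N$ independent demonstrations, let $V_t$ contain the rules whose likelihood at step $t$ is at least $e^{-\iota}$ times the maximum over $\Pi_t$. With probability at least $1-\delta$, Assumption 1 holds with $\epsilon=\iota/N$ for deterministic rules, and with $\epsilon=\sqrt{3\iota/N}$ in general.*

### 4.2 Regret Bound

The bound follows from three lemmas, stated for deterministic rules and $\epsilon\le1/2$. Proofs are in Appendix A. The first lemma relates regret to truncated disagreement.

**Lemma 1.** *Every policy $\pi$ has regret at most $2T\,\mathbb E_\pi f(\pi^\star)$.*

The second shows that the oracle's policies have low cost and usually move little. For policies with trajectory laws $P$ and $P'$, write $H^2(\pi,\pi')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

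**Lemma 2.** *Under Assumptions 1 and 2 with $\eta\le\epsilon T/(4K)$, we have $\sum_{k=1}^K\mathbb E_{\pi_k}U_k\le6K\epsilon T$. Moreover, $H^2(\pi_k,\pi_{k-1})\le25\lambda\epsilon T/K$ in at least $K/2$ rounds.*

The third controls disagreement with all candidate experts at once. Set

$$m=\Big\lceil\frac K\epsilon\Big(Td+\log\frac{2(K+1)(T+1)}{\delta}\Big)\Big\rceil .$$

**Lemma 3.** *Under the conditions of Lemma 2, with probability at least $1-\delta$,*

$$\max_{h\in V}\mathbb E_{\hat\pi}f(h)\le578\,u\epsilon+8B\min\{1,ud/K\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with deterministic rules, $\epsilon\le1/2$ and $\eta\le\epsilon T/(4K)$. Algorithm 1 uses $K$ oracle calls and $(K+1)m$ rollouts. With probability at least $1-\delta$,*

$$J(\hat\pi)-J(\pi^\star)\le1156\,u\epsilon T+16\,T\min\Big\{1,\frac{600\lambda\epsilon T}{K}\Big\}\min\Big\{1,\frac{ud}{K}\Big\}.$$

*For stochastic rules and $\epsilon\le1/4$, the same holds with $2\epsilon$ in place of $\epsilon$, when the algorithm and oracle run on states augmented with the learner's own random numbers.*

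In the form of Theorem 2, the regret is $O(u\kappa_K\epsilon T)$ with

$$\kappa_K=1+\log(A/\epsilon)\,\min\Big\{\frac{T}{uK},\ \frac{Td}{K^2}\Big\}.$$

This coefficient involves neither density ratios nor ensemble variances. The number of calls that makes it constant grows only logarithmically as $\epsilon\to0$.

For deterministic rules one can also retain the guarantee of Theorem 2 when $\kappa$ is small. Let $\pi'$ be DRIL's output. Split the states into $\mathcal U$ and its complement as in the definition of $\kappa$, and use the triangle inequality through $\pi^\star$ on $\mathcal U$. For every $h\in V$ this gives

$$\mathbb E_{\pi'}f(h)\le u\,\mathbb E_{s\sim\mu_{\pi'}}\|\pi'(\cdot|s)-h(\cdot|s)\|\le u\kappa\big(J_{\rm alg}(\pi')+\epsilon\big)\le4u\kappa\epsilon.$$

Choosing whichever of $\pi'$ and $\hat\pi$ has the smaller rollout estimate of $\max_h\mathbb E f(h)$ therefore achieves the better of the two bounds, up to a constant.

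### 4.3 Lower Bound

An *$(N,K,M)$-learner* knows the state space, action space and policy class, and has unlimited computation. It receives $N$ demonstrations. In any adaptive order, it may make $K$ oracle calls and $M$ simulator queries. An oracle call reveals the full table of the returned policy. A simulator query returns an initial state, or a next state from any chosen state-action pair. The learner may output any randomized, history-dependent policy.

**Theorem 4.** *Let $T,N,K,M,u,d$ be positive integers, let $\eta\in(0,1]$, and set*

$$\epsilon=d/N,\qquad\Lambda=\big\lceil\log_2\big(5000N^2M(K+1)^3T^2/\eta^2\big)\big\rceil.$$

*Suppose $u\le T/4$ and $d\ge3\Lambda$. There is a deterministic class with $\log|\Pi_t|\le d$, on a finite state space with two actions, with the following property. For every $(N,K,M)$-learner there are an MDP, a $u$-recoverable expert $\pi^\star\in\Pi$ with $J(\pi^\star)=0$, and an oracle satisfying Assumption 2, such that*

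$$\mathbb E\,J(\hat\pi)\ge\frac{c\,T}{\Lambda^2}\min\Big\{1,\ u\epsilon+\min\Big\{1,\frac{\epsilon T}K\Big\}\min\Big\{1,\frac{ud}K\Big\}\Big\}.$$

*Here $c>0$ is a universal constant.*

The proof is in Appendix B.

**Corollary 1.** *In the range of Theorem 4, suppose that $\eta\le dT/(4NK)$ and that $M$ covers the polynomially many rollouts of Algorithm 1 with $\delta=1/N$. The worst-case minimax expected regret over deterministic classes is (1), up to a factor $O(\Lambda^2\log(AN))$.*

For the upper bound, apply Proposition 1 and Theorem 3 with $\delta=1/N$. Then $d\le\iota\le2d$, and the failure events contribute at most $2T/N$. If $\iota/N>1/2$, the trivial bound $T$ suffices.

The product of the two inner minima in (1) equals $\min\{1,\ \epsilon T/K,\ ud/K,\ u\epsilon Td/K^2\}$. When $u\epsilon<1$, it is at most $u\epsilon$ exactly when

$$K\ge\min\{T/u,\ \sqrt{Td},\ N\}.$$

Up to logarithms, this many calls are therefore necessary and sufficient for regret $\tilde O(udT/N)$, whenever that target is nontrivial.

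**Example 1.** Let $u$ be constant, let $d\ge3\Lambda$ be polylogarithmic, and let $N\ge T$. The minimax regret is

$$\tilde\Theta\Big(\frac TN+\frac{T^2}{NK^2}\Big).$$

With one call it is $\tilde\Theta(T^2/N)$, so no choice of a single cost for this oracle improves on behavior cloning by more than logarithms in the worst case. With $T^{1/4}$ calls it is $\tilde\Theta(T^{3/2}/N)$. With $\sqrt T$ calls it is linear in the horizon.

## 5 Related Work

Foster et al. (2024) proved regret $O(T\log(|\Pi|/\delta)/N)$ for log-loss behavior cloning of a deterministic expert. This is already linear in $T$ when one rule is shared across all steps, and we do not improve that case. When the rules vary freely, their bound is of order $T^2d/N$. Theorem 3 reduces it to $\tilde O(udT/N)$ without expert queries.

For tabular problems under recoverability, Rajaraman et al. (2021b) established the rate $\tilde\Theta(u|\mathcal S|T/N)$ with expert queries, and a lower bound of order $|\mathcal S|T^2/N$ without interaction. Here $|\mathcal S|$ counts states per step. With known transitions and no recoverability, Rajaraman et al. (2020; 2021a) obtained $O(|\mathcal S|T^{3/2}/N)$ and showed that its horizon exponent is optimal. Swamy et al. (2022) extended that approach to function approximation. These works do not characterize the number of RL calls.

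The apprenticeship learning bounds of Abbeel & Ng (2004) and Syed & Schapire (2007) require a reward class and a number of calls quadratic in the inverse accuracy. Analyses of adversarial imitation (Ho & Ermon, 2016) with general function approximation also use reward classes, and count episodes under structural conditions (Xu et al., 2024). Zhou et al. (2026) obtain fast rates in that setting for a regularized duality gap. At the other extreme, Ciosek (2022) analyzes a single RL call in tabular MDPs under a mixing condition.

Several of our tools are borrowed. Guarding against all hypotheses that fit the data is used by Goldwasser et al. (2020) and Uehara & Sun (2022). The dependence of multiplicative weights on payoff range is classical (Arora et al., 2012), as is gaining speed by reducing that range (Christiano et al., 2011). Slow movement of an opponent underlies fast rates in games (Rakhlin & Sridharan, 2013), and Soleymani & Piliouras (2026) also measure it in Hellinger distance.

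The lower bound combines the rare states of Rajaraman et al. (2020), the release of one secret per round as in Nemirovski (1994), and a second-moment argument from statistical query theory (Blum et al., 1994).

## 6 Conclusion

The coverage coefficient in DRIL's guarantee can be exchanged for RL calls. For deterministic experts, (1) gives the optimal exchange up to logarithms.

Our lower bound concerns worst-case classes and oracles with positive tolerance, and particular classes may need fewer calls. We have not shown that the bound for stochastic experts is tight. The algorithm also enumerates the candidate rules at each step. Whether the $1/K^2$ rate extends to infinite classes of bounded VC dimension remains open.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.
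- S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- K. Brantley, W. Sun, and M. Henaff. Disagreement-regularized imitation learning. *ICLR*, 2020.
- P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.
- K. Ciosek. Imitation learning by reinforcement learning. *ICLR*, 2022.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 1978.
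- D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran, and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021a.
- N. Rajaraman, Y. Han, L. Yang, J. Liu, J. Jiao, and K. Ramchandran. On the value of interaction and function approximation in imitation learning. *NeurIPS*, 2021b.
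- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- G. Swamy et al. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- T. Xu, Z. Zhang, R. Chen, Y. Sun, and Y. Yu. Provably and practically efficient adversarial imitation learning with general function approximation. arXiv:2411.00610, 2024.
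- H. Zhou, S. Li, A. Braverman, and W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
- B. Ziebart, J. A. Bagnell, and A. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

## A Proofs

**Proof of Proposition 1.** Fix $t$ and $h\in\Pi_t$. Let $Y_h$ be the ratio of the likelihood of $h$ to that of $\pi^\star$ at step $t$. Let $e_h$ be their mean total variation distance under the expert's step-$t$ distribution.

Since $\mathbb EY_h\le1$, we have $\Pr(Y_h>e^\iota)\le e^{-\iota}$. If none of these events occurs, then $\pi^\star\in V$.

Membership in $V_t$ requires $Y_h\ge e^{-\iota}$. For deterministic rules this has probability $(1-e_h)^N$, which is at most $e^{-\iota}$ when $e_h\ge\iota/N$. In general, the inequality $\sum_a\sqrt{p_ap'_a}\le1-\|p-p'\|^2/2$ and Jensen's inequality give $\mathbb E\sqrt{Y_h}\le e^{-Ne_h^2/2}$. Hence

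$$\Pr(Y_h\ge e^{-\iota})\le e^{\iota/2-Ne_h^2/2}\le e^{-\iota}\qquad\text{when }e_h^2\ge3\iota/N.$$

A union bound over at most $2Te^d$ events completes the proof. ∎

**Proof of Lemma 1.** Let $\sigma$ be the first $t$ with $u\sum_{j\le t}\ell_j(\pi^\star)\ge T$, or $T+1$ if there is none. Set $v^\star(s_{T+1})=0$. The event $\{t<\sigma\}$ is determined by the trajectory up to $a_t$. Telescoping therefore gives

$$J(\pi)-J(\pi^\star)=\mathbb E_\pi\sum_{t<\sigma}\big(Q^\star(s_t,a_t)-v^\star(s_t)\big)+\mathbb E_\pi\Big[\sum_{t\ge\sigma}C(s_t,a_t)-v^\star(s_\sigma)\Big].$$

The first sum is at most $u\sum_{t<\sigma}\ell_t(\pi^\star)\le Tf(\pi^\star)$. The bracket is at most $T\,\mathbb 1[\sigma\le T]\le Tf(\pi^\star)$. ∎

**Proof of Lemma 2.** Let $D(\pi\|\pi')$ be the KL divergence between trajectory laws. We use the soft Bellman recursion (Ziebart et al., 2010). Let $c$ be the per-step cost in $F_k$. Starting from $W=0$ after step $T$, define

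$$G(s,a)=c(s,a)+\mathbb E[W(s')\mid s,a],\qquad W(s)=-\tfrac1\lambda\log\sum_ae^{-\lambda G(s,a)},$$

and set $\bar\pi_k(a|s)=e^{-\lambda(G(s,a)-W(s))}$. Then $c(s,a)=W(s)-\mathbb E[W(s')\mid s,a]-\frac1\lambda\log\bar\pi_k(a|s)$. Summing along a trajectory gives, for every $\pi$,

$$F_k(\pi)=F_k(\bar\pi_k)+\tfrac1\lambda D(\pi\|\bar\pi_k).\tag{4}$$

For $k=0$, the function $W$ is constant within each step, so $\bar\pi_0=\pi_0$. Since $\lambda\ge1$,

$$F_0(\bar\pi_0)=-\tfrac T\lambda\log\big(1+(A-1)e^{-\lambda}\big)\ge-\epsilon T.$$

Assumption 1 gives $\mathbb E_{\pi^\star}U_k\le3\epsilon T$, because the weighted term is an average over members of $V$. The expert is deterministic, so its entropy term vanishes. Thus $F_K(\bar\pi_K)\le F_K(\pi^\star)\le4\epsilon T$.

The oracle guarantees $F_k(\pi_k)\le F_k(\bar\pi_k)+\epsilon T/K$. We also have $F_k(\pi_k)=F_{k-1}(\pi_k)+\frac1K\mathbb E_{\pi_k}U_k$. Applying (4) to $F_{k-1}$ yields

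$$\tfrac1\lambda D(\pi_k\|\bar\pi_{k-1})+\tfrac1K\mathbb E_{\pi_k}U_k\le F_k(\bar\pi_k)-F_{k-1}(\bar\pi_{k-1})+\epsilon T/K.$$

The right sides sum to at most $6\epsilon T$. Both terms on the left are nonnegative, which proves the first claim.

Put $\beta=\lambda\epsilon T/K$. The same sum shows that $D(\pi_k\|\bar\pi_{k-1})\le12\beta$ in at least $K/2$ rounds. By (4) and the oracle guarantee, $D(\pi_{k-1}\|\bar\pi_{k-1})\le\beta$ in every round. Since $H$ is a metric and $H^2\le D$, these rounds satisfy

$$H(\pi_k,\pi_{k-1})\le(\sqrt{12}+1)\sqrt\beta\le5\sqrt\beta.\qquad∎$$

**Remark 1.** The proof uses only the direction "$\ge$" of (4). Suppose the oracle searches over mixtures of $\Pi$, viewed as history-dependent policies. Their trajectory laws form a compact convex set containing the expert's. For $k\ge1$, redefine $\bar\pi_k$ as the minimizer of $F_k$ over this set. Csiszár (1975) shows that if $\bar P$ minimizes $D(\cdot\|R)$ over a convex set, then $D(P\|R)\ge D(P\|\bar P)+D(\bar P\|R)$ for every $P$ in the set. Taking $R$ to be the law of the unconstrained minimizer gives the required direction of (4).

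**Proof of Lemma 3.**

*Sampling.* Let $\zeta=\epsilon/K\le\beta$. Consider the functions $\ell_t(h)$ and $f(h)$. There are at most $(T+1)e^{Td}$ of them, each with values in $[0,1]$. The Chernoff bound and $\mathrm{kl}(a\|p)\ge(\sqrt a-\sqrt p)^2$ show that

$$\Big|\sqrt{\hat{\mathbb E}_k\phi}-\sqrt{\mathbb E_{\pi_k}\phi}\Big|\le\sqrt\zeta\tag{5}$$

fails with conditional probability at most $2e^{-m\zeta}$, for each such function $\phi$ and each $k\in\{0,\dots,K\}$. By the choice of $m$, all these inequalities hold with probability at least $1-\delta$. Assume that they do.

Each of the two means in (5) is then at most twice the other plus $2\zeta$. The function $U_k$ is a nonnegative combination of the $\ell_t(h)$ with total weight $3T$. Lemma 2 therefore gives

$$\sum_{k=1}^K\hat{\mathbb E}_kU_k\le12K\epsilon T+6KT\zeta\le18K\epsilon T.\tag{6}$$

*At least half of the rounds are kept.* For $\phi\in[0,1]$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_\pi\phi}-\sqrt{\mathbb E_{\pi'}\phi}|\le H(\pi,\pi')$. Take a round with $H(\pi_k,\pi_{k-1})\le5\sqrt\beta$. By (5), each of our functions satisfies

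$$\Big|\sqrt{\hat{\mathbb E}_k\phi}-\sqrt{\hat{\mathbb E}_{k-1}\phi}\Big|\le7\sqrt\beta.$$

Let $(\phi,\phi')$ be either $(f(g^{k+1}),f(g^k))$ or $(\ell_t(h^{k+1}),\ell_t(h^k))$. By (2), $\hat{\mathbb E}_{k-1}\phi\le2\hat{\mathbb E}_{k-1}\phi'$. Hence

$$\sqrt{\hat{\mathbb E}_k\phi}\le\sqrt{2\hat{\mathbb E}_k\phi'}+7(1+\sqrt2)\sqrt\beta .$$

Squaring gives $\hat{\mathbb E}_k\phi\le4\hat{\mathbb E}_k\phi'+600\beta$. Since also $\phi\le1$, test (3) passes. By Lemma 2, the set $\mathcal K$ of kept rounds has at least $K/2$ elements.

*First bound.* Fix $h\in V$. For $k\in\mathcal K$, (2) and (3) give

$$\hat{\mathbb E}_kf(h)\le2\hat{\mathbb E}_kf(g^{k+1})\le8\hat{\mathbb E}_kf(g^k)+2B\le\tfrac{8u}T\hat{\mathbb E}_kU_k+2B.$$

Summing and using (6),

$$\sum_{k\in\mathcal K}\hat{\mathbb E}_kf(h)\le144Ku\epsilon+2BK.\tag{7}$$

*Second bound.* Fix $t$, and write $x_k(h')=\min\{1,\hat{\mathbb E}_k\ell_t(h')/B\}$ for $h'\in V_t$. Start all unnormalized weights at $1$. The final weight of the step-$t$ rule of $h$ is at most the final total weight, so

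$$\sum_{k=1}^K\log(1+x_k(h))\le d+\sum_{k=1}^K\log(1+\langle w^k_t,x_k\rangle).$$

Since $x/2\le\log(1+x)\le x$ on $[0,1]$, this implies

$$\sum_{k=1}^K\min\{B,\hat{\mathbb E}_k\ell_t(h)\}\le2Bd+2\sum_{k=1}^K\sum_{h'\in V_t}w^k_t(h')\,\hat{\mathbb E}_k\ell_t(h').$$

In a kept round, (2) and (3) give $\hat{\mathbb E}_k\ell_t(h)\le B+4\hat{\mathbb E}_k\ell_t(h^k)$, and therefore

$$\hat{\mathbb E}_k\ell_t(h)\le\min\{B,\hat{\mathbb E}_k\ell_t(h)\}+4\hat{\mathbb E}_k\ell_t(h^k).$$

Sum over $k\in\mathcal K$ and over $t$, and use $f(h)\le\frac uT\sum_t\ell_t(h)$. With (6), we obtain

$$\sum_{k\in\mathcal K}\hat{\mathbb E}_kf(h)\le\frac uT\Big(2BTd+4\sum_{k=1}^K\hat{\mathbb E}_kU_k\Big)\le72Ku\epsilon+2Bud.\tag{8}$$

*Combining the bounds.* By (7), (8) and $|\mathcal K|\ge K/2$, the average of $\hat{\mathbb E}_kf(h)$ over $\mathcal K$ is at most $288u\epsilon+4B\min\{1,ud/K\}$. By (5), $\mathbb E_{\hat\pi}f(h)$ is at most twice this plus $2\zeta$, and $\zeta\le u\epsilon$. ∎

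**Proof of Theorem 3.** For deterministic rules, apply Lemma 3 with $h=\pi^\star$, then Lemma 1.

For stochastic rules we use the exponential-clock coupling (see Angel & Spinka, 2019). Append to each state a fresh vector $\omega$ of $A$ independent standard exponentials. Replace each rule $h$ by the deterministic rule

$$\tilde h(s,\omega)=\arg\min_a\ \omega_a/h(a|s),$$

whose action has law $h(\cdot|s)$. Two action distributions $p,p'$ with $p_a,p'_a>0$ both select $a$ with probability

$$\frac1{\sum_{a'}\max\{p_{a'}/p_a,\ p'_{a'}/p'_a\}}\ge\frac{\min\{p_a,p'_a\}}{1+\|p-p'\|}.$$

Summing over $a$ shows that they select different actions with probability at most $2\|p-p'\|$. The new rules therefore satisfy Assumption 1 with $2\epsilon$.

The new expert has the same total cost and action-value function as $\pi^\star$. It selects actions in the support of $\pi^\star$, so it is $u$-recoverable. The deterministic result applies, and its output runs in the original MDP by drawing $\omega$ itself. ∎

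## B Importance of Updating the Cost

We prove Theorem 4 with two random families of instances, one for each term of the bound. A lower bound on average regret over a family implies the same bound for some member.

### B.1 The statistical term

Let $n=\min\{N,ud\}$. An episode starts with index $i\in[n]$ with probability $1/(2N)$ each, and retains that index. Otherwise it stays in an idle state of zero cost.

Divide time into $\lfloor T/(2u)\rfloor$ blocks of $2u$ steps, with any remaining steps free. Assign each index a position in $\{1,\dots,u\}$, with at most $d$ indices per position. In each block, the state stores the action taken at that position. Each of the last $u$ steps of the block costs $1$ if the stored action differs from a secret fair bit. These bits are independent across indices and blocks.

The expert plays the secret bits, and plays $0$ elsewhere. It has zero cost and is $u$-recoverable. The possible experts use at most $2^d$ rules per step.

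The dynamics do not depend on the bits, so the simulator and a fixed exact oracle reveal nothing about them. Each index is absent from the demonstrations with probability $(1-\frac1{2N})^N\ge\frac12$. On an absent index, the learner errs in each block with probability $\frac12$. Its expected regret is at least

$$\frac n{2N}\cdot\frac14\cdot u\Big\lfloor\frac T{2u}\Big\rfloor\ge\frac T{32}\min\{1,u\epsilon\}.\tag{9}$$

If $(K+1)\Lambda>T/2$, then $T/K<4\Lambda$, so $\min\{1,\epsilon T/K\}\le4\Lambda\min\{1,u\epsilon\}$. In that case (9) proves the theorem. From now on, assume $(K+1)\Lambda\le T/2$.

### B.2 The second family

In this family the learner must enter a secret word. A wrong word sends it to one of $K+1$ hidden regions where the expert's actions are unknown. We will show that each oracle call exposes at most one new region.

Set

$$q=2^\Lambda,\qquad R=\Big\lfloor\frac T{4u}\Big\rfloor,\qquad d'=\Big\lfloor\frac d{3\Lambda}\Big\rfloor,\qquad r=\min\{K+1,ud'\},\qquad n=\min\Big\{N,\ d\Big\lfloor\frac T{2(K+1)\Lambda}\Big\rfloor\Big\}.$$

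**First phase.** This phase lasts $T-2uR\ge T/2$ steps and has no cost. An episode starts at *lock* $i\in[n]$ with probability $1/(2N)$ each. Otherwise it is idle, at no cost, for the whole horizon.

Divide the phase into disjoint windows of $(K+1)\Lambda$ steps. Assign each lock one window, with at most $d$ locks per window. The state records the lock and the actions taken in its window. These actions form a *word* $z\in\{0,1\}^{(K+1)\Lambda}$.

For each lock, independently draw a uniformly random chain of sets

$$\{0,1\}^{(K+1)\Lambda}=Z_{i,0}\supset Z_{i,1}\supset\dots\supset Z_{i,K+1}=\{z_i\},\qquad|Z_{i,j}|=q^{K+1-j}.$$

The *level* of word $z$ at lock $i$ is the largest $j$ with $z\in Z_{i,j}$.

**Second phase.** This phase has $R$ blocks of $2u$ steps. For each block $b$ and each $0\le j\le K$, independently draw a uniform nonvertical line $X_{b,j}$ in the plane $\mathbb F_q^2$. Put $X_{b,K+1}=\mathbb F_q^2$. The *level* of a point $x$ in block $b$ is the smallest $j$ with $x\in X_{b,j}$.

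The state in block $b$ is a pair $(x,y)\in\mathbb F_q^2\times\{0,1\}$. At the start of the block, $y=0$ and $x$ is uniform on $X_{b,j}$. Here $j$ is the level of the previous block's point, or of the word if $b=1$. The point stays fixed within the block.

In each of the first $u$ steps, action $a$ changes $y$ to $y\oplus a$. In the last $u$ steps actions have no effect, and each step costs $\mathbb 1[y\ne\psi_b(x)]$, where

$$\psi_b(x)=\bigoplus_{j\in G_b}\xi_{b,j}\,\mathbb 1[x\in X_{b,j}].$$

The set $G_b$ is a uniform $r$-subset of $\{0,\dots,K\}$, and the $\xi_{b,j}$ are fair bits. All are drawn independently, and none affects the dynamics.

**Expert and class.** At lock $i$ the expert enters $z_i$. In block $b$ it divides the $r\le ud'$ terms of $\psi_b$ among the first $u$ steps, at most $d'$ per step, and plays their XOR. Elsewhere it plays $0$.

Its cost from the start of any block is zero. Hence $J(\pi^\star)=0$ and $0\le Q^\star\le u$, so it is $u$-recoverable.

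A first-phase rule specifies at most $d$ bits. A second-phase rule is an XOR of at most $d'$ line indicators, and there are at most $(q^2+1)^{d'}\le2^d$ of those. Let $\Pi$ be the product of these sets of rules. It does not depend on the random choices.

### B.3 An ideal interaction

We define an interaction that releases the secrets one level at a time. Section B.4 shows that it agrees with a valid interaction with high probability.

**Demonstrations.** An ideal demonstration at lock $i$ enters $z_i$, sees independent uniform points in all blocks, and plays $0$ outside its window.

**Simulator.** After $k$ oracle calls, the simulator uses the true transition rule, except that levels are replaced by the following guesses.

- A word that was demonstrated at its lock gets level $K+1$. Any other word gets the smaller of its true level and $k$.
- A point gets its true level if that is at most $k$, and level $K+1$ otherwise.

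**Oracle.** Consider call $k+1$, with input $(c,\tau)$. Let $v_b(x)$ be the least regularized cost of block $b$ started from $(x,0)$. This function and an optimal policy within the block depend only on $(c,\tau)$. Each step has expected regularized cost in $[-\log2,1]$, so $|v_b|\le2u$. Define

$$W_j=\sum_{b=1}^R\ \frac1{|X_{b,j}|}\sum_{x\in X_{b,j}}v_b(x),\qquad0\le j\le K+1.$$

The ideal answer acts optimally within blocks and at idle states. In the first phase, it acts optimally for the following terminal cost: $W_j$ for a word of level $j\le k$, and $W_{K+1}$ for every other word. Ties are broken by a fixed rule.

The *real* oracle returns this answer whenever it is $\eta$-optimal in the true MDP, and returns an exact minimizer otherwise. It therefore satisfies Assumption 2.

**Information released.** For $0\le k\le K$, let $\mathcal I_k$ be generated by the ideal demonstrations, the random coins of the learner and simulator, and all $Z_{i,j}$ and $X_{b,j}$ with $j\le k$. By induction, everything the ideal learner sees or chooses before the answer to call $k+1$ is $\mathcal I_k$-measurable. Its output is $\mathcal I_K$-measurable.

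Given $\mathcal I_k$, the lines with $k<j\le K$ remain independent and uniform. The set $Z_{i,k+1}$ is a uniform subset of $Z_{i,k}$ of relative size $1/q$, conditioned to contain $z_i$ if lock $i$ was demonstrated. In particular, any word not demonstrated at lock $i$ lies in $Z_{i,k+1}$ with conditional probability at most $1/q$.

### B.4 Coupling with the real interaction

We bound the probabilities of four events in the ideal interaction.

1. *Two lines in one block coincide.* This has probability at most $T(K+1)^2/q$.

2. *A demonstrated point lies on a line of its block.* This has probability at most $NT(K+1)/q$.

3. *A simulator guess is wrong.* After $k$ calls, this requires an undemonstrated word in $Z_{i,k+1}$, or a point on a line of index greater than $k$. The query is $\mathcal I_k$-measurable, so the total probability over all queries is at most $M(K+1)/q$.

4. *At some call $k+1$, we have $|W_j-W_{K+1}|>\eta/4$ for some $k<j\le K$.* Condition on $\mathcal I_k$, which fixes the functions $v_b$. The heights of a uniform nonvertical line at its $q$ abscissas are uniform and pairwise independent. Thus $W_j$ has mean $W_{K+1}$ and variance at most $R(2u)^2/q\le T^2/q$. Chebyshev's inequality and a union bound give probability at most $16K^2T^2/(q\eta^2)$.

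By the choice of $\Lambda$, the probability that any of these events occurs is at most

$$\frac{19NM(K+1)^2T^2}{q\eta^2}\le\frac1{256N(K+1)}.\tag{10}$$

Suppose none occurs. We check that every ideal oracle answer is $\eta$-optimal.

Given the word, the sequence of points does not depend on later actions. Acting optimally within each block is therefore optimal in the true MDP. The true optimal continuation cost of a word of level $j$ is

$$W'_j=\mathbb E\Big[\sum_bv_b(x_b)\ \Big|\ \text{the word has level }j\Big].$$

Distinct lines meet in at most one point. A uniform point of $X_{b,j}$ thus has level different from $j$ with probability at most $(K+1)/q$, and this also holds for $j=K+1$. Couple the true sequence of points with one drawn from $X_{1,j},\dots,X_{R,j}$. Since $\sum_b\|v_b\|_\infty\le T/2$,

$$|W'_j-W_j|\le T^2(K+1)/q\le\eta/4.$$

As event 4 does not occur, the terminal cost used by the ideal answer is within $\eta/2$ of the true continuation cost for every word. The answer is therefore $\eta$-optimal.

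Now run the real and ideal interactions with the same coins. Outside the four events, they have the same demonstrations, simulator answers and oracle answers. They therefore have the same output.

### B.5 Regret

Run the ideal output in the true MDP. With probability at least $n/(4N)$, the episode starts at a lock $i$ that was not demonstrated. Given $\mathcal I_K$, its secret $z_i$ is uniform among the $q$ words of $Z_{i,K}$. The first phase reveals nothing further, so the learner enters a different word with probability at least $1/2$.

That word has level at most $K$. Levels never increase, so every later point also has level at most $K$.

The ideal interaction and this episode are independent of all $G_b$ and $\xi_{b,j}$. In each block, the level of the point therefore belongs to $G_b$ with probability $r/(K+1)$. In that case $\psi_b(x)$ is a fair bit independent of $y$. Since $uR\ge T/8$, the expected regret of the ideal output is at least

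$$\rho=\frac n{8N}\cdot\frac T8\cdot\frac r{2(K+1)}=\frac T{128}\cdot\frac nN\cdot\frac r{K+1}.$$

Regret lies in $[0,T]$, and $n,r\ge1$. By (10), passing to the real output loses at most $T/(256N(K+1))\le\rho/2$. Finally,

$$\frac nN\ge\frac1{8\Lambda}\min\Big\{1,\frac{\epsilon T}K\Big\},\qquad\frac r{K+1}\ge\frac1{12\Lambda}\min\Big\{1,\frac{ud}K\Big\}.$$

The real learner thus has expected regret at least

$$\frac T{24576\,\Lambda^2}\min\Big\{1,\frac{\epsilon T}K\Big\}\min\Big\{1,\frac{ud}K\Big\}.\tag{11}$$

Choose the family for which the bound, (9) or (11), is larger. This choice depends only on the parameters, and the larger bound is at least the average of the two. This proves Theorem 4. ∎
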